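\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\title{Efficient Sorting in Networks:\\
A Weighted Becker Condition for Large Degree Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Should a planner keep complementary types apart when agents have at most
$\kappa$ links and value indirect connections with decay factor $\delta$?
We study finitely many types with positive population shares, in the limit
where $\kappa\to\infty$, $\delta(\kappa-1)\to\lambda$, and the population is
of order $\kappa^m$ for a fixed $m\ge2$. If $m$ is even or $\lambda\le1$,
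efficient networks are asymptotically perfectly sorted if and only if an
explicit weighted version of Becker's inequality holds. In the remaining case
this condition is necessary but not sufficient, and a slightly stronger one
suffices. When every type has fewer than $\kappa^m$ members in the limit, the
critical spillover rate tends to $1+\hat Z$ as $m$ grows, where $\hat Z$
measures complementarity. When $\delta$ is instead held fixed and the
population is asymptotic to $\kappa^m$, every efficient network mixes types in
their population proportions in the limit, however strong the complementarity.
\end{abstract}

\section{Introduction}

Becker (1973) showed that when types are complements, output is greatest if
like is matched with like. In a social network, however, a partner is also a
route to other people. A planner who designs a school or an organization must
therefore weigh who is linked to whom against who can reach whom.

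Bjerre-Nielsen (2015) studies this problem by combining Becker's
complementarity with the connections model of Jackson and Wolinsky (1996).
Each agent has a quota of $\kappa$ links, and benefits decay by a factor
$\delta$ with each step. His Proposition~3 states that the share of links
across types vanishes in large strongly stable networks, provided that
$\delta(\kappa-1)<1$. He calls this condition \emph{asymptotic independence},
and his argument runs through efficiency. His Theorems~1 and~2 show that a
sorted network can sometimes be improved by inserting two bridges between
types. But two links do not affect the limiting share of links across types.

This leaves a question that we have not seen treated: \emph{when does
efficiency require a non-vanishing share of all links to join different
types?} When spillovers are strong, much of welfare comes from distant agents,
so the answer depends on the global structure of the network. We address the
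question for economies in which the quota is large and the population is
polynomial in the quota. This describes a society with many contacts per person
and few degrees of separation. It differs from the limit in Bjerre-Nielsen
(2015), where the quota is fixed.

\paragraph{Contributions}
Throughout, there are finitely many types with positive population shares, and
$\kappa\to\infty$. Suppose that $\delta(\kappa-1)\to\lambda$ and that the
population is of order $\kappa^m$, with $m\ge2$ fixed. Call a type
\emph{small} if its size divided by $\kappa^m$ has a limit below one.

Our first contribution is a condition for efficient sorting, given in
Theorem~\ref{thm:main}. It is Becker's inequality, except that the value of a
link within a small type is discounted by the factor
\[
\frac{1+2\lambda+\dots+(m-1)\lambda^{m-2}}{1+2\lambda+\dots+m\lambda^{m-1}}.
\]
The condition is always necessary. It is also sufficient if $m$ is even or
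$\lambda\le1$. When it fails, every efficient network has a non-vanishing share
of links across types, and sorting forgoes a non-vanishing share of welfare.
If all types are small, the critical value of $\lambda$ tends to $1+\hat Z$ as
$m$ grows, where $\hat Z>0$ is Bjerre-Nielsen's index of complementarity. In
these economies, then, the boundary of efficient sorting depends on
preferences and is not the boundary of asymptotic independence.

Our second contribution measures how far sorting can unravel.
Theorem~\ref{thm:mix} concerns populations asymptotic to $\kappa^m$. With two
types and $m$ even, the assortativity of every efficient network is at most
$(1+\hat Z)/\lambda$ in the limit. With any number of types and $\delta$ held
fixed, the limiting link shares are those of random matching.

Our third contribution shows that the parity of $m$ matters. For odd $m$ and
large $\lambda$, Proposition~\ref{prop:odd} gives economies that satisfy the
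weighted inequality although efficient networks do not sort. A slightly
stronger inequality is sufficient for all $m$ and $\lambda$. We do not find
the exact boundary when $m$ is odd and $\lambda>1$.

\paragraph{Related literature}
The closest work is Bjerre-Nielsen (2015), from which we take the model, the
index $\hat Z$ and the notion of asymptotic perfect sorting; see also
Bjerre-Nielsen (2020). Those papers and de Mart\'{\i} and Zenou (2017) show
that segregated networks can be stable and yet inefficient. Our results concern
the optimum over all networks that respect the quota. Other connections models
with heterogeneous agents use link costs instead of a quota. Examples are the
islands model of Jackson and Rogers (2005), and Heydari et al.\ (2015), whose
efficient networks have diameter at most two.

Jackson (2008) shows that homophily does not change average distance to first
order in a class of random networks. Welfare in our setting responds to a
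single step of distance, so that result does not settle our question. Golub and
Jackson (2012) measure homophily by the spectrum of a Markov matrix, and our
upper bounds also use such a spectrum.

Our lower bounds rest on the theorem of Cames van Batenburg and Korsky (2026)
that the Moore bound is asymptotically attained for every fixed diameter. This
was previously known only for diameters $1$, $2$, $3$ and $5$. Their graphs
play the part that local trees play in Bjerre-Nielsen (2015). We adjust them by
random deletion and addition of links, which are standard devices. Dinitz et
al.\ (2020) proved that graphs close to the Moore bound are good expanders.
Part~(iii) of Theorem~\ref{thm:mix} is an economic counterpart of that
principle.

\paragraph{Paper organization}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:sorting} gives the
condition for sorting, Section~\ref{sec:structure} describes the extent of
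mixing, and Section~\ref{sec:limits} treats odd $m$.
Section~\ref{sec:discussion} concludes. Auxiliary results and proofs are in
Appendices~\ref{app:aux} and~\ref{app:proofs}.

\section{Model}\label{sec:model}

There are $n$ agents. Agent $i$ has a type $x_i$ in a finite set
$X\subset\mathbb R$ with $|X|\ge2$, and $n_x$ agents have type $x$.

\paragraph{Linking and networks}
A network $\mu$ is a set of undirected links between distinct agents. It is
\emph{feasible} if nobody has more than $\kappa$ links. We write $p_{ij}$ for
the distance between $i$ and $j$, with $p_{ij}=\infty$ if no path joins them.
We write $\chi(\mu)$ for the share of links that join different types, and set
$\chi(\emptyset)=0$. A network with $\chi(\mu)=0$ is \emph{perfectly sorted}.

\paragraph{Utility}
An agent of type $x$ attaches value $z(x,y)>0$ to an agent of type $y$. With
decay factor $\delta\in(0,1)$, aggregate utility is
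\[
U(\mu)=\sum_i\sum_{j\ne i}\delta^{p_{ij}-1}z(x_i,x_j).
\]
A network is \emph{efficient} if it maximizes $U$ among feasible networks. Put
$Z(x,y)=z(x,y)+z(y,x)$ and $v_x=z(x,x)$. We assume throughout that
\begin{equation}\label{eq:becker}
Z(x,y)<v_x+v_y\qquad\text{for all }x\ne y.
\end{equation}
This is Becker's inequality, and it follows from strict supermodularity of
$Z$. The strength of complementarity is
\[
\hat Z=\min_{x\ne y}\frac{Z(x,x)+Z(y,y)}{2Z(x,y)}-1>0.
\]

\paragraph{Large economies}
We keep $X$ and $z$ fixed, and consider sequences of economies along which
$\kappa\to\infty$ and $n_x/n\to\phi_x>0$ for every $x$.

\begin{definition}
The sequence has \textbf{depth} $m$, an integer $m\ge2$, if
$n/\kappa^{m+1}\to0$ and $n_x/\kappa^m\to s_x\in(0,\infty]$ for every $x$.
Type $x$ is \textbf{small} if $s_x<1$, and \textbf{large} otherwise. The
sequence has \textbf{spillover rate} $\lambda$ if
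$\delta(\kappa-1)\to\lambda\in(0,\infty)$.
\end{definition}

An agent can reach at most about $\kappa^m$ others in $m$ steps, so a small
type is one that cannot fill this reach. Every sequence with
$\kappa^2\le n\le\kappa^{O(1)}$ has a subsequence with some depth.

\begin{definition}
Efficient networks \textbf{sort} if $\chi\to0$ along every sequence of
efficient networks. They \textbf{mix} if $\liminf\chi>0$ along every such
sequence.
\end{definition}

The first property is asymptotic perfect sorting in the sense of
Bjerre-Nielsen (2015).

\section{Sorting in type}\label{sec:sorting}

We begin with an example of the planner's trade-off. Lemmas~\ref{lem:tight}
and~\ref{lem:bridge} justify its first-order calculations.

\begin{example}
Take two types of equal size and $n\sim\kappa^2$. Let $z=1$ within types and
$z=2/3$ across types, so that $\hat Z=1/2$. In the best sorted network, a
typical agent has about $\kappa$ partners and reaches almost all of the
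$\kappa^2/2$ members of her type in two steps. Her utility is about
$\kappa(1+\lambda/2)$. Half of her $\kappa^2$ two-step paths are redundant.

Now rearrange the links within each type, and divert a small share
$\varepsilon$ of links across types. She loses about $\varepsilon\kappa/3$ in
direct benefits. She still reaches her own type in two steps, and now also
reaches about $2\varepsilon\kappa^2$ members of the other type. These are worth
$4\lambda\varepsilon\kappa/3$. Mixing therefore pays when $\lambda>1/4$, which
is well inside the region of asymptotic independence.
\end{example}

The example suggests that links within small types should be discounted.

\begin{definition}
For $\theta\in(0,1]$, let $\theta_x=\theta$ for small types and $\theta_x=1$
for large types. The \textbf{weighted Becker condition} $B(\theta)$ is
\[
Z(x,y)\le\theta_xv_x+\theta_yv_y\qquad\text{for all }x\ne y.
\]
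\end{definition}

Given $m$ and $\lambda$, define
\[
S=\sum_{r=1}^{m-1}r\lambda^{r-1},\qquad
\bar\theta=\frac{S}{S+m\lambda^{m-1}},\qquad
\underline\theta=\frac{S}{S+(m+1)\lambda^{m-1}}.
\]

\begin{theorem}\label{thm:main}
Suppose the economies have depth $m$ and spillover rate $\lambda$.
\begin{enumerate}[(i)]
\item If $B(\bar\theta)$ fails, efficient networks mix. Moreover, there is
$c>0$ such that every sequence of feasible networks with $\chi\to0$ has
$\limsup U/\max U\le1-c$.
\item If $B(\bar\theta)$ holds, and $m$ is even or $\lambda\le1$, efficient
networks sort.
\item If $B(\underline\theta)$ holds, efficient networks sort.
\end{enumerate}
In cases (ii) and (iii), some perfectly sorted networks have $U/\max U\to1$.
\end{theorem}

The weight $\bar\theta$ has a simple meaning. A link lies on about
$r\kappa^{r-1}$ paths of length $r$, so its social value is proportional to
$\sum_{r\le m}r\lambda^{r-1}$. Within a small type the last term is lost at the
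margin, because the members can be kept within distance $m$ of each other
using fewer links. A link across types earns the full sum. The main content of
part~(ii) is that if this marginal change does not pay, then no redesign of the
network pays either.

To state the result as a threshold, let $\lambda_m$ be the unique positive
solution of
\[
\hat Z\sum_{l=1}^{m-1}\Bigl(1-\frac lm\Bigr)\lambda^{-l}=1.
\]

\begin{corollary}\label{cor:threshold}
The numbers $\lambda_m$ increase from $\lambda_2=\hat Z/2$ to the limit
$1+\hat Z$. For economies of depth $m$ and spillover rate $\lambda$:
\begin{enumerate}[(i)]
\item if all types are large, efficient networks sort;
\item if all types are small, efficient networks mix when $\lambda>\lambda_m$,
and for even $m$ they sort when $\lambda\le\lambda_m$;
\item if $\lambda<1+\hat Z$, there is $m_0$, depending only on $\lambda$ and
$\hat Z$, such that efficient networks sort whenever $m\ge m_0$.
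\end{enumerate}
\end{corollary}

The inequality $\lambda<1+\hat Z$ says that, averaging over any two types, one
partner of one's own type is worth more than $\kappa-1$ friends of friends of
the other type.

Efficient sorting is also not monotone in population size. Take two types of
equal size and $\lambda\ge1+\hat Z$. Efficient networks mix at
$n\sim\kappa^2$, sort at $n\sim2\kappa^2$, mix again at $n\sim\kappa^3$, sort
again at $n\sim2\kappa^3$, and so on.

\section{Network structure}\label{sec:structure}

Theorem~\ref{thm:main} leaves open how much efficient networks mix. We now show
that almost nothing may remain of sorting. Let $\pi(x,y)$ be the share of
ordered pairs of linked agents whose types are $(x,y)$. Random matching would
give $\pi(x,y)=\phi_x\phi_y$. With two types $x$ and $y$, let
\[
\rho=1-\frac{\chi}{2\phi_x\phi_y}.
\]
For efficient networks this agrees in the limit with the assortativity
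coefficient of Newman (2003). It equals one under perfect sorting and zero
under random matching. Finally, let $K=\sum_{x,y}z(x,y)/\min z$.

\begin{theorem}\label{thm:mix}
Suppose that $n/\kappa^m\to1$ for an integer $m\ge2$, and take any sequence of
efficient networks.
\begin{enumerate}[(i)]
\item If the spillover rate is $\lambda$, then for all $x,y\in X$,
\[
\limsup|\pi(x,y)-\phi_x\phi_y|\le
\begin{cases}Km/\lambda&\text{for even }m,\\
\sqrt{Km/\lambda}&\text{for odd }m.\end{cases}
\]
\item If the spillover rate is $\lambda$, $m$ is even and there are two types,
then $\limsup|\rho|\le(1+\hat Z)/\lambda$.
\item If instead $\delta\in(0,1)$ is fixed, then $\pi(x,y)\to\phi_x\phi_y$ for
all $x,y\in X$.
\end{enumerate}
\end{theorem}

At this population size there are just enough paths to bring almost everybody
within $m$ steps of almost everybody else. Any bias towards one's own type
wastes some of these paths. Under strong spillovers, that waste outweighs the
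gain from better matched partners.

\section{Limits to the sorting condition}\label{sec:limits}

The restriction in part~(ii) of Theorem~\ref{thm:main} cannot be dropped.

\begin{proposition}\label{prop:odd}
Let $m\ge3$ be odd and let $\zeta>(m-1)/(m+1)$. For every sufficiently large
$\lambda$ there are economies of depth $m$ and spillover rate $\lambda$, with
one small type $x$ and one large type $y$, in which
\[
Z(x,y)=\frac\zeta\lambda\,v_x+v_y
\]
and efficient networks mix.
\end{proposition}

In these economies $B(\theta)$ holds exactly when $\lambda\theta\ge\zeta$. As
$\lambda\to\infty$, we have $\lambda\bar\theta\to(m-1)/m$ and
$\lambda\underline\theta\to(m-1)/(m+1)$. Choosing $\zeta$ between these limits
shows that $B(\bar\theta)$ is not sufficient at odd depth. It also shows that
the weight $\underline\theta$ in part~(iii) is best possible for odd $m$, to
leading order as $\lambda\to\infty$.

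The network that beats sorting in the proof has no links at all within type
$x$. Members of this valuable minority are joined through intermediaries of
type $y$. They lose their connections at odd distances, but they keep most of
those at distance $m-1$, which matter most. The arrangement lets them reach
outsiders at a lower cost in such connections.

\section{Concluding discussion}\label{sec:discussion}

With transferable utility, strongly stable networks are efficient. They
therefore inherit our conclusions whenever they exist. We make no claim about
their existence, or about pairwise stability.

Three questions remain open. The first is the exact boundary for odd $m$ and
$\lambda>1$, which we locate only between the weights $\underline\theta$ and
$\bar\theta$. Their ratio is at least $m/(m+1)$. The second is the exact
optimal share of links across types when $\lambda$ is finite and sorting fails.
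The third is the case of a fixed quota with $\delta(\kappa-1)>1$. Our
constructions need a large quota and do not cover it.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Becker, G.S., 1973. A theory of marriage: Part I. \emph{Journal of
Political Economy} 81, 813--846.
\item Bjerre-Nielsen, A., 2015. Sorting in networks: Adversity and structure.
arXiv:1503.07389.
\item Bjerre-Nielsen, A., 2020. Assortative matching with network spillovers.
\emph{Journal of Economic Theory} 187, 105028.
\item Cames van Batenburg, W., Korsky, S., 2026. Asymptotically attaining the
Moore bound. arXiv:2608.03965.
\item de Mart\'{\i}, J., Zenou, Y., 2017. Segregation in friendship networks.
\emph{Scandinavian Journal of Economics} 119, 656--708.
\item Dinitz, M., Schapira, M., Shahaf, G., 2020. Approximate Moore graphs are
good expanders. \emph{Journal of Combinatorial Theory, Series B} 141, 240--263.
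\item Golub, B., Jackson, M.O., 2012. How homophily affects the speed of
learning and best-response dynamics. \emph{Quarterly Journal of Economics} 127,
1287--1338.
\item Heydari, B., Mosleh, M., Dalili, K., 2015. Efficient network structures
with separable heterogeneous connection costs. arXiv:1504.06634.
\item Jackson, M.O., 2008. Average distance, diameter, and clustering in social
networks with homophily. arXiv:0810.2603.
\item Jackson, M.O., Rogers, B.W., 2005. The economics of small worlds.
\emph{Journal of the European Economic Association} 3, 617--627.
\item Jackson, M.O., Wolinsky, A., 1996. A strategic model of social and
economic networks. \emph{Journal of Economic Theory} 71, 44--74.
\item Newman, M.E.J., 2003. Mixing patterns in networks. \emph{Physical Review
E} 67, 026126.
\end{list}

\appendix

\section{Auxiliary results}\label{app:aux}

\subsection{Constructions}

We use the following result, which is Theorem~1.1 of Cames van Batenburg and
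Korsky (2026).

\begin{fact}\label{fact:moore}
Fix $m$. The largest number of vertices in a graph with maximum degree at most
$h$ and diameter at most $m$ is $(1+o(1))h^m$ as $h\to\infty$.
\end{fact}

For a graph $G$ and a set $A$ of its vertices, let $D_r(G;A)$ count the ordered
pairs in $A$ at distance exactly $r$. Thus $D_0(G;A)=|A|$. We write $D_r(G)$,
or $D_r$, when $A$ is the whole vertex set. If all degrees are at most $d$,
then
\begin{equation}\label{eq:growth}
D_k\le d^{k-r}D_r\qquad(0\le r\le k).
\end{equation}

Two elementary observations apply to our random constructions. First, if $L$
links are each added independently with probability $q$, then at least one is
added with probability
\begin{equation}\label{eq:hit}
1-(1-q)^L\ge qL(1-qL).
\end{equation}
Second, a sum of independent Bernoulli variables with mean at most $d$ exceeds
its mean by $d^{2/3}$ with probability at most $\exp(-d^{1/3}/3)$, by
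Chernoff's bound. Our graphs have polynomially many vertices in $d$. Discarding
the outcomes in which some degree deviates this much therefore changes expected
counts of pairs by $o(1)$. We discard these outcomes without further mention.

\begin{lemma}\label{lem:tight}
Fix $m\ge2$. Suppose $d\to\infty$, $N=O(d^{m+1})$ and
$N/d^m\to\sigma\in(0,\infty]$. There are graphs on $N$ vertices with degrees at
most $d$ such that
\[
\frac{D_r}{Nd^r}\to1\quad(r<m),\qquad \frac{D_m}{Nd^m}\to\min(1,\sigma).
\]
We call such graphs \emph{tight}.
\end{lemma}

\begin{proof}
Let $h$ be the largest integer with $1+h+\dots+h^m\le N$, so that
$h\sim N^{1/m}$. Fact~\ref{fact:moore} gives a graph with degrees at most $h$
and diameter at most $m$ on $(1-o(1))N$ vertices. It has at most $N$ vertices
by the choice of $h$. Add isolated vertices to obtain a graph $H$ on $N$
vertices. Only $O(Nh^{m-1})$ pairs are at distance less than $m$. Hence
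$D_m(H)\sim N^2\sim Nh^m$, and \eqref{eq:growth} gives $D_r(H)\sim Nh^r$ for
all $r\le m$.

\emph{Case $\sigma\ge1$.} Keep each link of $H$ independently with probability
$q=\min\{1,(d-d^{2/3})/h\}$, and note that $qh\sim d$. Degrees are then at most
$d$. A pair at distance $m$ stays at that distance with probability at least
$q^m$. Some outcome therefore has $D_m\ge(1-o(1))Nd^m$, and \eqref{eq:growth}
gives the remaining claims.

\emph{Case $\sigma<1$.} Now $h\sim\beta d$ with $\beta=\sigma^{1/m}<1$. Any
graph on the same vertices that contains $H$ and has degrees at most $d$
satisfies $D_m\sim N^2$. Put $k=m-1$. By \eqref{eq:growth}, it suffices to add
links so that $D_k\sim Nd^k$.

Fix $\varepsilon>0$. Suppose the current graph has
\begin{equation}\label{eq:invariant}
\text{degrees at most }(b+o(1))d,\qquad D_k\ge(b^k-\Delta-o(1))Nd^k,
\end{equation}
where $\beta\le b<1-\varepsilon$. Add each absent link independently with
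probability $q=\varepsilon d/N$. For a pair $(i,j)$, let $L_{ij}$ count the
ordered pairs $(u,w)$ with $p_{iu}+p_{wj}=k-1$ in the current graph. Then
$L_{ij}\le kd^{k-1}$, so $qL_{ij}=o(1)$. By \eqref{eq:growth} and
\eqref{eq:invariant},
\[
\sum_{i,j}L_{ij}=\sum_{a=0}^{k-1}D_aD_{k-1-a}
\ge k\bigl(1-2\Delta/b^k-o(1)\bigr)N^2(bd)^{k-1}.
\]
Pairs with $p_{ij}\le k$ contribute only $O(Nd^{2k-1})=o(N^2d^{k-1})$ to this
sum.

If $p_{ij}>k$, every counted pair $(u,w)$ is an absent link. Moreover $(u,w)$
and $(w,u)$ are not both counted, since adding their two equations would give
$2p_{ij}\le2k-2$. So there are $L_{ij}$ distinct links, each of which would
bring $i$ and $j$ within distance $k$. We apply \eqref{eq:hit}, and note that
only $O(Nd^{k-1})$ pairs end up at distance less than $k$. In some outcome the
new graph has
\[
\frac{D_k}{Nd^k}\ge b^k-\Delta+k\varepsilon b^{k-1}\Bigl(1-\frac{2\Delta}{b^k}\Bigr)-o(1).
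\]
It therefore satisfies \eqref{eq:invariant} with $b+\varepsilon$ in place of
$b$, and with $(1+2k\varepsilon/\beta)\Delta+k^2\varepsilon^2$ in place of
$\Delta$.

Start from $H$, for which $b=\beta$ and $\Delta=0$. After at most
$1/\varepsilon$ rounds we have $1-\varepsilon\le b<1$ and
$\Delta\le k^2e^{2k/\beta}\varepsilon$. Letting $\varepsilon\to0$ sufficiently
slowly completes the proof.
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $G$ and $G'$ be graphs on disjoint sets $V$ and $V'$, with degrees at most
$\kappa$, and let $A\subseteq V$. Add each link between $A$ and $V'$
independently with probability $\varepsilon\kappa^{1-m}$. For $1\le r\le m$,
the expected number of pairs in $A\times V'$ at distance at most $r$ is at
least
\[
(1-m\varepsilon)\,\varepsilon\kappa^{1-m}\sum_{a=0}^{r-1}D_a(G;A)\,D_{r-1-a}(G').
\]
\end{lemma}

\begin{proof}
For $(i,j)\in A\times V'$, let $L_{ij}$ count the pairs $(u,w)\in A\times V'$
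with $p_{iu}+p_{wj}=r-1$ before any link is added. Adding any one of these
links brings $i$ and $j$ within distance $r$. Since $L_{ij}\le m\kappa^{m-1}$,
the claim follows by summing \eqref{eq:hit} over $(i,j)$.
\end{proof}

\subsection{Bounds for all feasible networks}

Given a feasible network, define
\[
c_r(x,y)=\frac{|\{(i,j):x_i=x,\ x_j=y,\ p_{ij}=r\}|}{n\kappa^r},
\qquad c_r(x)=\sum_yc_r(x,y).
\]
Let $Q$ be the symmetric stochastic matrix whose off-diagonal entries are
$1/\kappa$ for linked pairs and zero otherwise. Unused quota goes on the
diagonal. Let $\one_x$ be the indicator vector of type $x$, and put
$f_x=\one_x-(n_x/n)\one$. By the spectral theorem there is a nonnegative
measure $\nu_x$ on $[-1,1]$ with
\[
\tfrac1n\langle f_x,Q^rf_x\rangle=\int t^r\,d\nu_x\qquad(r\ge0).
\]
Its mass is $(n_x/n)(1-n_x/n)$. Define
\[
e_r(x)=\tfrac1n\langle\one_x,Q^r(\one-\one_x)\rangle=\int(1-t^r)\,d\nu_x .
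\]
This is the probability that a random walk from a uniformly chosen agent starts
in type $x$ and is outside it after $r$ steps. In particular
$e_1(x)=\sum_{y\ne x}c_1(x,y)$.

\begin{lemma}\label{lem:walk}
For every feasible network and $r\ge1$,
\begin{gather}
c_r(x,y)\le\tfrac1n\langle\one_x,Q^r\one_y\rangle,\qquad
c_r(x)\le\frac{n_x}n,\qquad c_r(x,x)\le\frac{n_x}n-e_r(x),\label{eq:walk1}\\
c_m(x,y)\le\frac{n_xn_y}{n\kappa^m},\qquad
c_m(x)\le\frac{n_x^2}{n\kappa^m}+\min\{e_m(x),e_{m+1}(x)\}.\label{eq:walk2}
\end{gather}
\end{lemma}

\begin{proof}
If $p_{ij}=r$, then $(Q^r)_{ij}\ge\kappa^{-r}$. This gives \eqref{eq:walk1}.
The first bound in \eqref{eq:walk2} counts all pairs.

For the last bound, let $C_{ij}=\kappa^{-m}$ if $p_{ij}=m$, and $C_{ij}=0$
otherwise. Then $C\le Q^m$ and $CQ\le Q^{m+1}$ entrywise. Since $Q$ is doubly
stochastic, $CQ$ has the same row sums as $C$, and its entries are also at most
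$\kappa^{-m}$. For $C'=C$ or $C'=CQ$ we thus have
\[
n\,c_m(x)=\langle\one_x,C'\one_x\rangle+\langle\one_x,C'(\one-\one_x)\rangle .
\]
The first term is at most $n_x^2\kappa^{-m}$. The second is at most $ne_m(x)$
when $C'=C$, and at most $ne_{m+1}(x)$ when $C'=CQ$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $\ell\in\{m,m+1\}$. Suppose either that $\ell$ is even, or that $\ell=m$
and $\lambda\le1$. Then
\[
R_x:=\sum_{r=1}^{m-1}\lambda^{r-1}e_r(x)-\frac S\ell\min\{e_m(x),e_{m+1}(x)\}\ge0.
\]
If $R_x\to0$ along a sequence of networks, then $e_1(x)\to0$.
\end{lemma}

\begin{proof}
We have $R_x\ge\int\psi\,d\nu_x$, where
\[
\psi(t)=\sum_{r=1}^{m-1}\lambda^{r-1}\Bigl[(1-t^r)-\frac r\ell(1-t^\ell)\Bigr].
\]
We claim that $\psi>0$ on $(-1,1)$. For $0\le t<1$, the ratio $(1-t^r)/r$ is
strictly decreasing in $r$, so every bracket is positive. For $-1<t<0$ and
$\ell$ even, $\psi(t)\ge\psi(|t|)>0$.

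It remains to treat $-1<t<0$ when $\ell=m$ and $\lambda\le1$. The alternating
sum $\sum_{r=1}^{m-1}\lambda^{r-1}t^r$ is then at most zero. The weights
$\lambda^{r-1}$ are nonincreasing, so the weighted mean of $1,\dots,m-1$ is at
most $m/2$. Hence
\[
\sum_{r=1}^{m-1}\lambda^{r-1}(1-t^r)\ge\sum_{r=1}^{m-1}\lambda^{r-1}
\ge\frac{2S}m>\frac Sm(1-t^m).
\]
This proves the claim. By continuity $\psi\ge0$ on $[-1,1]$, so $R_x\ge0$.

If $R_x\to0$, the mass of $\nu_x$ on each compact subset of $(-1,1)$ tends to
zero. One of $m$ and $m+1$ is even, so $\min\{e_m(x),e_{m+1}(x)\}\to0$. The
definition of $R_x$ then gives $e_1(x)\to0$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Sorting in type}

\paragraph{Preliminaries}
Adding a link strictly increases $U$. In an efficient network, the agents with
unused quota are therefore all linked to each other, and there are at most
$\kappa$ of them. Consequently
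\begin{equation}\label{eq:full}
|\mu|\sim n\kappa/2\qquad\text{for efficient networks.}
\end{equation}

Assume depth $m$ and spillover rate $\lambda$, and let $W=U/(n\kappa)$. Pairs
at distance greater than $m$ contribute $O(\delta^mn/\kappa)=o(1)$ to $W$. So,
uniformly over feasible networks,
\begin{equation}\label{eq:W}
W=\sum_{r=1}^m\lambda^{r-1}\Bigl[\sum_xv_xc_r(x,x)+\sum_{x<y}Z(x,y)c_r(x,y)\Bigr]+o(1).
\end{equation}
This remains true if $c_r$ counts pairs at distance at most $r$, since that
changes $c_r$ by $O(1/\kappa)$. We use the latter form when we add links.

By Lemma~\ref{lem:tight}, putting a tight graph on each type gives a perfectly
sorted network with $W\to W_0$, where
\[
W_0=\sum_x\phi_xv_x\Bigl[\sum_{r=1}^{m-1}\lambda^{r-1}+\lambda^{m-1}\min(1,s_x)\Bigr].
\]
We need two upper bounds on $W$.

First, by Lemma~\ref{lem:walk} the same-type terms in \eqref{eq:W} total at
most $W_0+o(1)$. Also $\sum_{y\ne x}c_r(x,y)\le e_r(x)\le re_1(x)$, because
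$1-t^r\le r(1-t)$ on $[-1,1]$. Since $\sum_xe_1(x)\le\chi$, there is a constant
$C_0$ such that
\begin{equation}\label{eq:crude}
W\le W_0+C_0\chi+o(1).
\end{equation}

Second, suppose that $B(\theta)$ holds, and put
$g(x,y)=\theta_xv_x+\theta_yv_y-Z(x,y)\ge0$. The bracket in \eqref{eq:W} equals
\[
\sum_xv_x\bigl[(1-\theta_x)c_r(x,x)+\theta_xc_r(x)\bigr]-\sum_{x<y}g(x,y)c_r(x,y).
\]
Apply \eqref{eq:walk2} to small types at $r=m$, and \eqref{eq:walk1} in all
other cases. Dropping the terms in $g$ for $r>1$, we obtain
\begin{multline}\label{eq:fine}
W\le W_0-\sum_{x<y}g(x,y)c_1(x,y)\\
-\sum_{x\text{ small}}v_x\Bigl[(1-\theta)\sum_{r=1}^{m-1}\lambda^{r-1}e_r(x)
-\theta\lambda^{m-1}\min\{e_m(x),e_{m+1}(x)\}\Bigr]+o(1).
\end{multline}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Part (i).} Suppose $Z(x,y)>\theta_xv_x+\theta_yv_y$ for
$\theta=\bar\theta$. By \eqref{eq:becker}, one of $x$ and $y$ is small. All
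population shares are positive, so $n=O(\kappa^m)$.

Fix a small $\varepsilon>0$. On type $x$, put a tight graph with degree bound
\[
\bigl\lfloor\kappa-\varepsilon n_y\kappa^{1-m}-\kappa^{2/3}\bigr\rfloor
\sim(1-\varepsilon s_y)\kappa .
\]
Do the same on type $y$, with the roles of $x$ and $y$ reversed. On every other
type, put a tight graph with degree bound $\kappa$. Then add each link between
types $x$ and $y$ with probability $\varepsilon\kappa^{1-m}$. The resulting
network is feasible.

Write $\omega=\phi_xs_y=\phi_ys_x$ and $S'=S+m\lambda^{m-1}$. Before the random
links are added,
\[
c_r(x,x)\to\phi_x(1-\varepsilon s_y)^r\quad(r<m),\qquad
c_m(x,x)\to\phi_x\min\{s_x,(1-\varepsilon s_y)^m\}.
\]
Relative to $W_0$, the loss within type $x$ is therefore
$\varepsilon\omega v_xS+O(\varepsilon^2)$ if $x$ is small, and
$\varepsilon\omega v_xS'+O(\varepsilon^2)$ if $x$ is large. In both cases it is
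$\varepsilon\omega S'\theta_xv_x+O(\varepsilon^2)$. The same holds for $y$, and
adding links cannot increase these losses. Lemma~\ref{lem:bridge} gives
$\mathbb E\,c_r(x,y)\ge r\varepsilon\omega-O(\varepsilon^2)-o(1)$. Hence some
feasible network has
\[
W\ge W_0+\varepsilon\omega S'\bigl[Z(x,y)-\theta_xv_x-\theta_yv_y\bigr]
-O(\varepsilon^2)-o(1).
\]
Taking $\varepsilon$ small shows that $\liminf\max W>W_0$. Both claims now
follow from \eqref{eq:crude}.

\emph{Parts (ii) and (iii).} Since $B(\underline\theta)$ implies
$B(\bar\theta)$, part~(iii) follows from part~(ii) when $m$ is even. Take
$\ell=m$ for part~(ii), and $\ell=m+1$ for part~(iii) with $m$ odd. In either
case Lemma~\ref{lem:spectral} applies, and $B(\theta)$ holds for
$\theta=S/(S+\ell\lambda^{m-1})$. This weight satisfies
$\theta\lambda^{m-1}=(1-\theta)S/\ell$, so \eqref{eq:fine} becomes
\[
W\le W_0-\sum_{x<y}g(x,y)c_1(x,y)-(1-\theta)\sum_{x\text{ small}}v_xR_x+o(1).
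\]
Every subtracted term is nonnegative, and perfectly sorted networks attain
$W_0-o(1)$. Thus $\max W\to W_0$, and every subtracted term tends to zero along
efficient networks.

If $x$ is small, Lemma~\ref{lem:spectral} gives $e_1(x)\to0$. If $x\ne y$ are
both large, then $g(x,y)>0$ by \eqref{eq:becker}, so $c_1(x,y)\to0$. There are
therefore $o(n\kappa)$ links across types, and \eqref{eq:full} gives
$\chi\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:threshold}}]
Let $F_m(\lambda)=\sum_{l=1}^{m-1}(1-l/m)\lambda^{-l}$. As a function of
$\lambda$, it decreases strictly from $\infty$ to $0$. As $m$ grows, it
increases strictly to $\sum_{l\ge1}\lambda^{-l}$, which is $1/(\lambda-1)$ for
$\lambda>1$ and infinite otherwise. This gives the claims about $\lambda_m$.

If all types are large, $B(\underline\theta)$ follows from \eqref{eq:becker}.
This proves~(i).

Next, $B(\theta)$ holds whenever $\theta\ge1/(1+\hat Z)$, that is, whenever
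$\hat Z\theta/(1-\theta)\ge1$. The converse is true if all types are small.
Also
\[
\frac{\bar\theta}{1-\bar\theta}=F_m(\lambda),\qquad
\frac{\underline\theta}{1-\underline\theta}=\frac m{m+1}F_m(\lambda).
\]
The first identity and Theorem~\ref{thm:main} give~(ii). If $\lambda<1+\hat Z$,
the second quantity exceeds $1/\hat Z$ for all large $m$, which gives~(iii).
\end{proof}

\subsection{Network structure}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mix}}]
Here $s_x=\phi_x$, so all types are small. Let $M$ be the even number in
$\{m,m+1\}$, and put
\[
\xi=\max_x\Bigl(\int t^M\,d\nu_x\Bigr)^{1/M}\le1,\qquad
\bar z=\sum_{x,y}\phi_x\phi_yz(x,y).
\]
Each $\nu_x$ has mass at most one. The Cauchy--Schwarz and H\"older
inequalities therefore give, for $1\le r\le M$,
\begin{equation}\label{eq:xi}
\Bigl|\tfrac1n\langle\one_x,Q^r\one_y\rangle-\frac{n_xn_y}{n^2}\Bigr|
=\tfrac1n\bigl|\langle f_x,Q^rf_y\rangle\bigr|
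\le\Bigl(\int|t|^rd\nu_x\int|t|^rd\nu_y\Bigr)^{1/2}\le\xi^r.
\end{equation}
By \eqref{eq:full}, the case $r=1$ yields
$|\pi(x,y)-\phi_x\phi_y|\le\xi+o(1)$. Also, \eqref{eq:walk2} gives
\begin{equation}\label{eq:short}
c_m(x,y)\le\phi_x\phi_y+o(1),\qquad c_m(x)\le\phi_x-\int t^M\,d\nu_x+o(1).
\end{equation}

\emph{Part (i).} Place the agents uniformly at random on a tight graph with $n$
vertices. Taking expectations in \eqref{eq:W} shows that
\begin{equation}\label{eq:blind}
\max W\ge\bar z\sum_{r=1}^m\lambda^{r-1}-o(1).
\end{equation}
The bracket in \eqref{eq:W} equals $\sum_{x,y}z(x,y)c_r(x,y)$. For $r<m$, it is
at most $\bar z+\xi^r\sum_{x,y}z(x,y)+o(1)$, by \eqref{eq:walk1} and
\eqref{eq:xi}. For $r=m$, it is at most $\bar z-\xi^M\min z+o(1)$, by
\eqref{eq:short}. Comparing with \eqref{eq:blind}, every limit point of $\xi$
satisfies
\[
(\lambda\xi)^m\xi^{M-m}\le K\sum_{r=1}^{m-1}(\lambda\xi)^r.
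\]
If $\lambda\xi\ge1$, the right side is at most $Km(\lambda\xi)^{m-1}$, so
$\lambda\xi^{1+M-m}\le Km$. If $\lambda\xi<1$, the same conclusion is
immediate. This proves~(i).

\emph{Part (ii).} With two types $f_y=-f_x$, so $\nu_x=\nu_y$. Let $\nu$ be
this measure normalized to mass one. By \eqref{eq:full},
$e_1(x)=\chi/2+o(1)$, and hence $\rho=\int t\,d\nu+o(1)$. The condition
$B(\theta)$ holds with equality for $\theta=1/(1+\hat Z)$. So \eqref{eq:fine}
gives
\[
W\le W_0+\phi_x\phi_yZ(x,y)\int\Bigl[\lambda^{m-1}(1-t^m)
-\hat Z\sum_{r=1}^{m-1}\lambda^{r-1}(1-t^r)\Bigr]d\nu+o(1).
\]
On the other hand, \eqref{eq:blind} can be written as
\[
\max W\ge W_0+\phi_x\phi_yZ(x,y)\Bigl[\lambda^{m-1}
-\hat Z\sum_{r=1}^{m-1}\lambda^{r-1}\Bigr]-o(1).
\]
Together these yield
\[
\int(\lambda t)^m\,d\nu\le\hat Z\sum_{r=1}^{m-1}\int(\lambda t)^r\,d\nu+o(1).
\]
Let $Y$ be a limit point of $\lambda(\int t^m\,d\nu)^{1/m}$. Since $m$ is even,
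H\"older's inequality gives $Y^m\le\hat Z\sum_{r=1}^{m-1}Y^r$. If
$Y\ge1+\hat Z$, the right side is at most
$(Y-1)\sum_{r=1}^{m-1}Y^r=Y^m-Y$, a contradiction. Thus $Y<1+\hat Z$. The claim
follows from $|\int t\,d\nu|\le(\int t^m\,d\nu)^{1/m}$.

\emph{Part (iii).} A tight graph on all agents has
$U\ge\delta^{m-1}\bar zn^2-o(n^2)$. In any feasible network, only $o(n^2)$
pairs are at distance less than $m$. Hence
\[
U\le\delta^{m-1}\bar zn^2
-(\delta^{m-1}-\delta^m)(\min z)\,|\{(i,j):p_{ij}>m\}|+o(n^2).
\]
In an efficient network, all but $o(n^2)$ pairs are therefore at distance
exactly $m$. So $c_m(x)\to\phi_x$ for every $x$, and \eqref{eq:short} gives
$\xi\to0$.
\end{proof}

\subsection{Limits to the sorting condition}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:odd}}]
Set $v_x=1$, $z(x,y)=z(y,x)=(\zeta/\lambda+v_y)/2$ and $s_y=1+s_x$. The numbers
$s_x\in(0,1)$ and $v_y>0$ are chosen below. Inequality \eqref{eq:becker} holds
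when $\lambda>\zeta$.

Fix a small $\eta>0$. Let $A$ be the set of agents of type $x$, and let $H$ be
a tight graph on $A$ with degree bound $\kappa$. Assign to each $j\in A$ a
distinct intermediary $j'$ of type $y$. Make each intermediary active
independently with probability $1-\eta$. Define $G$ by linking $i\in A$ to $j'$
whenever $ij\in H$ and $j'$ is active. The links of $H$ themselves are not
used. Intermediaries have degree at most $\kappa$, and agents in $A$ have
degree at most $(1-\eta+o(1))\kappa$.

Every path in $G$ projects to a walk in $H$, so distances within $A$ are no
shorter in $G$ than in $H$. Conversely, a path of even length $a$ in $H$ gives
a path of length $a$ in $G$ if $a/2$ particular intermediaries are active.
Hence
\[
\mathbb E\,D_a(G;A)\ge\bigl((1-\eta)^{a/2}-o(1)\bigr)n_x\kappa^a
\qquad(a=0,2,\dots,m-1).
\]

On the remaining $n_y-n_x\sim\kappa^m$ agents of type $y$, put a tight graph
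$G'$ with degree bound $\lfloor(1-\eta)\kappa\rfloor$. Join $A$ to $G'$ as in
Lemma~\ref{lem:bridge}, with $\varepsilon=\eta-o(1)$ chosen so that agents in
$A$ respect the quota. Agents in $G'$ also respect it, because $s_x<1$. There
are $(m+1)/2$ even values of $a$ in $\{0,\dots,m-1\}$, so
\begin{align*}
\mathbb E\,c_{m-1}(x,x)&\ge\phi_x\Bigl(1-\frac{m-1}2\,\eta\Bigr)-o(1),\\
\mathbb E\,c_m(x,y)&\ge\phi_x\Bigl(\frac{m+1}2\,\eta-O(\eta^2)\Bigr)-o(1),
\end{align*}
where the constant in $O(\eta^2)$ depends only on $m$.

Keep only these two terms in \eqref{eq:W}, and use $Z(x,y)\ge\zeta/\lambda$.
Since $\zeta(m+1)>m-1$, we can choose $\eta$ and $c>0$, depending only on $m$
and $\zeta$, such that
\[
\liminf\max W\ge(1+c)\,\phi_x\lambda^{m-2}.
\]
The sorted benchmark is
\[
W_0=\phi_x\Bigl[\sum_{r=1}^{m-1}\lambda^{r-1}+s_x\lambda^{m-1}
+v_y\frac{s_y}{s_x}\sum_{r=1}^m\lambda^{r-1}\Bigr].
\]
For all large $\lambda$, the first sum is less than $(1+c/2)\lambda^{m-2}$.
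Given such a $\lambda$, choose first $s_x$ and then $v_y$ so small that the
other two terms total less than $(c/2)\lambda^{m-2}$. Then
$\liminf\max W>W_0$, and \eqref{eq:crude} shows that efficient networks mix.
\end{proof}

\end{document}
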